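# Uniform versus componentwise Lipschitz constants in concentration inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a stationary mixing process on four symbols which satisfies the Gaussian concentration bound for the Hamming distance on every finite set of times, with a constant arbitrarily close to that of independent variables, but does not satisfy the Devroye variance inequality. This answers a question of Chazottes, Collet and Redig. More generally, their $\ell^q$ concentration bounds, $2\le q\le\infty$, are pairwise inequivalent for stationary processes. For each periodic sequence of Lipschitz constants, we also determine up to a universal factor the best variance estimate, linear in the number of variables, that follows from stationarity and a uniform bound on intervals. It is given by a packing problem.

**Keywords:** concentration inequalities, Devroye inequality, transportation inequalities, stationary processes.

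**Mathematical subject classification:** 60E15, 60G10, 37A50.

## 1 Introduction

The sensitivity of a function of many random variables can be recorded by a single Lipschitz constant, or by one constant for each variable. Two examples show the difference. Let $(X_j)$ be a stationary process in $[0,1]$ with marginal $\mu$, and consider the Kantorovich distance between $\mu$ and a weighted empirical measure $\sum_{j\le n}a_j\delta_{X_j}$. Its Lipschitz constant in the variable $X_j$ is at most $a_j$. For the usual weights $a_j=1/n$, nothing is lost by keeping only the largest constant. For logarithmic weights, proportional to $1/j$, the sum $\sum_j a_j^2$ tends to zero while $n\max_j a_j^2$ tends to infinity.

Collet [7] observes that the two points of view define the same class of functions, and that constants depending on the index may give better estimates. In a stationary process no index plays a special role, so one may hope that the estimate with a single constant implies the finer one. We will determine to what extent this is true.

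Processes are indexed by $\mathbf Z$ and take values in a bounded metric space. Finite sets carry the discrete metric. An *observable* is a Lipschitz function $K$ of finitely many coordinates. We write $\mathrm{Lip}_j(K)$ for its Lipschitz constant in $x_j$, uniformly in the other variables, $\mathrm{Lip}(K)$ for the sequence of these constants, and $\mathcal K$ for the random variable $K(X)$.

**Definition 1.1.** *Let $2\le q\le\infty$. The process satisfies the exponential inequality of order $q$ if there is a constant $C$ such that, for every finite set $\Lambda$ and every observable $K$ depending only on the coordinates in $\Lambda$,*
$$\log\mathbf E\big(e^{\mathcal K-\mathbf E(\mathcal K)}\big)\le C\,|\Lambda|^{1-2/q}\,\|\mathrm{Lip}(K)\|_q^2 .$$
*It satisfies the variance inequality of order $q$ if the same holds with $\mathbf{Var}(\mathcal K)$ on the left.*

**Definition 1.2.** *The process satisfies the exponential (or variance) inequality on intervals if the corresponding inequality of order $\infty$ holds whenever $\Lambda$ is an interval.*

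Some comments are in order.

i) The inequalities of order $2$ are the exponential and Devroye inequalities of [7], except that a constant prefactor is allowed there in the exponential one. The scale of exponents $q$ is taken from [5].

ii) Each exponential inequality implies the corresponding variance inequality with constant $2C$, as one sees by replacing $K$ by $\lambda K$ with $\lambda\to0$. The inequalities become weaker as $q$ increases.

iii) By the Bobkov–Götze theorem [1], the exponential inequality of order $\infty$ on a finite alphabet is equivalent to Marton's transportation inequality [12] for the Hamming distance on every $\Lambda$.

iv) For linear observables of a real stationary process, the hope expressed above is justified. The variance inequality on intervals bounds the expected periodogram. Hence the spectral measure has a bounded density, which is the Devroye inequality for linear $K$.

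For independent variables the inequalities of order $2$ go back to [13] and [8]. For dependent variables they have been obtained from couplings in [14], [7] and [4], and from Young towers in [6]. Transportation methods, as in [12] and [9], lead naturally to estimates with a single Lipschitz constant.

The closest earlier work is that of Chazottes, Collet and Redig [5]. They characterize the inequalities of Definition 1.1 by transportation functionals, and prove that for translation invariant measures all these functionals have the same thermodynamic limit. In Remark 4.2 of that paper they ask whether the exponential inequalities of orders $\infty$ and $2$ are equivalent, and note that a separating example seems hard to find.

We show that they are not equivalent, even for stationary processes. For each $\delta>0$, Theorem 4.1 provides a stationary mixing process on four symbols such that
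$$\log\mathbf E\big(e^{\mathcal K-\mathbf E(\mathcal K)}\big)\le\Big(\frac18+\delta\Big)\,\max_j\mathrm{Lip}_j(K)\sum_j\mathrm{Lip}_j(K)\tag{1}$$
for all observables, and for which even the Devroye inequality fails. The same theorem separates any two orders $q$.

Stationarity does give something. It turns the variance inequality on intervals into a variance bound by the product appearing in (1), up to a logarithm (Corollary 2.3). For periodic Lipschitz constants the precise bound is given by a packing problem (Theorem 2.1), and it is optimal for every such sequence up to a universal factor (Theorem 4.2).

The construction rests on the classical fact that a finite dimensional $\ell^\infty$ space is a quotient of an $\ell^1$ space. That such geometry can be found in transportation distances over $\ell^1$ goes back to Bourgain [3]. The use of uniform measures on cosets to realize quotient metrics appears in the work of Khot and Naor [11]. We insert a finite structure of this kind into a stationary process, by means of rare blocks whose law depends on slowly varying hidden parameters.

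Section 2 contains the positive results and Section 3 the construction. In the last section we derive the examples.

## 2 A packing argument

A *profile* of period $Q$ is a nonzero vector $c\in[0,\infty)^{\mathbf Z/Q\mathbf Z}$. We also regard it as a periodic sequence, and its norms are taken over one period. For $D\in[0,\infty)^{\mathbf Z/Q\mathbf Z}$ we define
$$\Phi_c(D)=\max\Big\{\sum_\tau u_\tau^2\ \Big|\ u\ge0,\ \ \sum_\tau c_{j-\tau}u_\tau\le D_j\ \text{ for all }j\Big\},\tag{2}$$
where $j$ and $\tau$ range over $\mathbf Z/Q\mathbf Z$. This quantity is nondecreasing and homogeneous of degree two in $D$. We write $\Phi_c$ for its value at $D=(1,\dots,1)$.

**Theorem 2.1.** *Let $(X_j)$ be stationary and satisfy the variance inequality on intervals with constant $C$. Let $c$ be a profile of period $Q$. If $K$ depends on $N$ consecutive variables and $\mathrm{Lip}_j(K)\le c_j$ for all $j$, then*
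$$\mathbf{Var}(\mathcal K)\le \frac{C\,(N+Q)}{\Phi_c}.$$

**Proof.** Let $u$ realize $\Phi_c$, and let $K_\tau(x)=K((x_{j+\tau})_j)$ for $0\le\tau<Q$. For any choice of signs, the observable $\sum_\tau\pm u_\tau K_\tau$ depends on at most $N+Q$ consecutive variables, and all its Lipschitz constants are at most $1$. Its variance is therefore at most $C(N+Q)$. By stationarity, the average of this variance over the signs equals $\Phi_c\mathbf{Var}(\mathcal K)$. $\square$

To estimate (2), let $2<q\le\infty$ and put $a=(q-2)/(q-1)$, with $a=1$ if $q=\infty$. For a nonnegative vector $d$ supported in a finite set $\Lambda$, let
$$M_q(d)=\|d\|_1^{a}\,\|d\|_q^{2-a}.$$
For finite $q$ this equals $(\sum_j d_j)^a(\sum_j d_j^q)^{1-a}$. Hölder's inequality gives
$$\|d\|_2^2\le M_q(d)\le|\Lambda|^{1-2/q}\|d\|_q^2 .\tag{3}$$
It also shows that the sum of the values of $M_q$ at several vectors is at most its value at their concatenation.

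**Lemma 2.2.** *For every profile $c$ of period $Q$ and every $D$, we have $\Phi_c(D)\le M_q(D)/M_q(c)$. Moreover*
$$\frac{Q}{50\log(eQ)\,\|c\|_1\|c\|_\infty}\le\Phi_c\le\frac{Q}{\|c\|_1\|c\|_\infty}.$$

**Proof.** Let $u$ satisfy the constraints in (2). Adding them gives $\|u\|_1\|c\|_1\le\|D\|_1$. Since all terms are nonnegative, we also have $\|u\|_q\|c\|_q\le\|D\|_q$. Thus $\|u\|_2^2\le M_q(u)\le M_q(D)/M_q(c)$. The case $q=\infty$ gives the upper bound on $\Phi_c$.

For the lower bound, normalize $\|c\|_\infty=1$ and put $\lambda=\log(eQ)$. If $\|c\|_1\le\lambda$, the constant vector $u=1/\|c\|_1$ suffices.

Otherwise, put each $\tau$ in a random set $T$ independently with probability $\lambda/\|c\|_1$. Each load $\sum_{\tau\in T}c_{j-\tau}$ is a sum of independent variables in $[0,1]$ and has mean $\lambda$. It therefore exceeds $5\lambda$ with probability at most $e^{(e-1)\lambda-5\lambda}\le e^{-3\lambda}$. The event that some load exceeds $5\lambda$ contributes at most $Q^2e^{-3\lambda}\le1/2$ to the expectation $\mathbf E|T|=\lambda Q/\|c\|_1\ge1$. Hence some $T$ has all loads at most $5\lambda$ and $|T|\ge\lambda Q/(2\|c\|_1)$. We take $u=\mathbf 1_T/(5\lambda)$. $\square$

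Taking $N=Q=n$ in Theorem 2.1, we obtain the following estimate.

**Corollary 2.3.** *Let $(X_j)$ be stationary and satisfy the variance inequality on intervals with constant $C$. For every observable $K$ of $n$ consecutive variables,*
$$\mathbf{Var}(\mathcal K)\le100\,C\log(en)\,\max_j\mathrm{Lip}_j(K)\sum_j\mathrm{Lip}_j(K).$$

## 3 An overwriting argument

The alphabet is now $S=\{0,1\}^2$. We call the first bit of a symbol its *marker* bit and the second its *data* bit. A process has the *exponential bound* $B$ if
$$\log\mathbf E\big(e^{\mathcal K-\mathbf E(\mathcal K)}\big)\le B(d)$$
for every finitely supported sequence $d\ge0$ and every observable with $\mathrm{Lip}(K)\le d$. An independent process has the exponential bound $\|d\|_2^2/8$, see [13].

Given integers $Q$ and $L$, we associate to $d$ the local averages
$$D^t_j=\frac1L\sum_{k=0}^{L-1}d_{t+j+kQ},\qquad t\in\mathbf Z,\quad 0\le j<Q.\tag{4}$$
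We identify $\{0,\dots,Q-1\}$ with $\mathbf Z/Q\mathbf Z$.

**Theorem 3.1.** *Let $c$ be a profile of period $Q$ with integer entries and $c_0\ge1$, and let $\beta,\epsilon>0$. Let $X$ be a stationary $S$-valued process with exponential bound $B$. There are an integer $L\ge Q$ and a stationary $S$-valued process $X'$, obtained by a finite range coding from $X$ and an independent i.i.d. sequence, such that $\mathbf P(X'_0\ne X_0)\le\epsilon$ and the following hold.*

(a) *The process $X'$ has the exponential bound*
$$B(d)+\epsilon\|d\|_2^2+\beta\sum_{t\in\mathbf Z}\Phi_c(D^t).$$

(b) *There are a positive multiple $N$ of $Q$ and an observable $K$ of $x_0,\dots,x_{N-1}$, with $\mathrm{Lip}_j(K)\le c_j$ for all $j$, such that*
$$\mathbf{Var}\big(K(X')\big)\ge10^{-6}\beta N .$$

We first describe the data carried by one block. Fix an even integer $P=2A\ge2\pi\|c\|_1$ and an integer $R\ge3$, and put $L=(R+1)A$.

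An element $b$ of $\mathbf Z/P\mathbf Z$ is encoded by $A$ bits, the bit of index $k\in\{0,\dots,A-1\}$ being $1$ when $b\in\{k+1,\dots,k+A\}$. Passing from $b$ to $b+1$ changes exactly the bit of index $b\bmod A$. In particular, the Hamming distance between two codes is the distance in the cycle $\mathbf Z/P\mathbf Z$.

We divide $\{0,\dots,QL-1\}$ into *cells* $(j,i)$, with $0\le j<Q$ and $0\le i\le R$. The cell $(j,i)$ consists of the positions $j+Q(iA+k)$, $0\le k<A$. A *state* $y$ assigns an element $y_{j,i}\in\mathbf Z/P\mathbf Z$ to each cell. Writing each code in its cell produces a word $w(y)\in\{0,1\}^{QL}$.

A *labelling* $\alpha$ assigns a vector $\sigma^{j,i}\in\{-1,1\}^Q$ to each cell with $i\ge1$. It defines vectors $v^{j,i}\in\mathbf Z^Q$ by
$$v^{j,0}_\tau=\mathbf 1_{\{\tau=j\}},\qquad v^{j,i}_\tau=\sigma^{j,i}_\tau\,c_{j-\tau}\quad(i\ge1).$$
We put
$$z^\alpha(y)=\sum_{j,i}y_{j,i}\,v^{j,i}\in(\mathbf Z/P\mathbf Z)^Q,\qquad \varphi^\alpha_\tau(y)=\cos\big(2\pi z^\alpha_\tau(y)/P\big).$$
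If $y$ is uniform, then because of the cells $(j,0)$, the vector $z^\alpha(y)$ is uniform and independent of $(y_{j,i})_{i\ge1}$. Hence $\varphi_\tau^\alpha$ has mean $0$ and mean square $1/2$.

The following lemma is the main step. Its content is that one bit change in the residue class $j$ can move all the coordinates of $z^\alpha$ at once, with any prescribed signs. This forces the constraints in (2).

**Lemma 3.2.** *Let $d_0,\dots,d_{QL-1}\ge0$, and define $D^0$ by (4). For each labelling $\alpha$, let $f_\alpha$ be a function on $\{0,1\}^{QL}$ with $\mathrm{Lip}(f_\alpha)\le d$. Put*
$$U_\tau=\mathbf E\big(f_\alpha(w(y))\,\varphi^\alpha_\tau(y)\big),$$
*where $\alpha$ and $y$ are independent and uniform. Then*
$$\sum_\tau U_\tau^2\le8P^2\,\Phi_c(D^0)+2Q\eta^2\|d\|_1^2,\qquad\text{where }\ \eta=Q\,2^Q(1-2^{-Q})^{R/3}.$$

**Proof.** Let $\omega_{j,i}$ be the average of $d$ over the cell $(j,i)$. Call the cell *light* if $i\ge1$ and $\omega_{j,i}\le2D_j^0$. The average of $\omega_{j,i}$ over $i$ is $D^0_j$, so each class $j$ has at least $(R-1)/2\ge R/3$ light cells. Call $\alpha$ *good* if, in every class, every sign vector labels some light cell. The probability that $\alpha$ is not good is at most $\eta$.

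Fix a good $\alpha$, and let $U_\tau^\alpha=\mathbf E_y(f_\alpha(w(y))\varphi_\tau^\alpha(y))$. For $\zeta\in\mathbf R^Q$ define
$$J(\zeta)=\prod_\tau\big(1+\cos(2\pi\zeta_\tau/P)\big),\qquad F(\zeta)=\mathbf E_y\big(f_\alpha(w(y))\,J(\zeta-z^\alpha(y))\big).$$
Let $(j,i)$ be light, put $v=v^{j,i}$, and let $y^+$ be obtained from $y$ by adding $1$ to $y_{j,i}$. A change of variable gives
$$F(\zeta+v)-F(\zeta)=\mathbf E_y\Big(\big[f_\alpha(w(y^+))-f_\alpha(w(y))\big]\,J(\zeta-z^\alpha(y))\Big).$$
The two words differ in one position. This position is uniform in the cell and independent of $z^\alpha(y)$. The factor $J(\zeta-z^\alpha(y))$ is nonnegative and has mean one. Therefore
$$|F(\zeta+v)-F(\zeta)|\le\omega_{j,i}\le2D_j^0\qquad\text{for all }\zeta .$$

The function $g(s)=F(\zeta+sv)$ is a trigonometric polynomial whose frequencies have modulus at most $2\pi\|c\|_1/P\le1$. Bernstein's inequality gives $\|g''\|_\infty\le\|g'\|_\infty$. By Taylor's formula,
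$$\|g'\|_\infty\le\sup_s|g(s+1)-g(s)|+\tfrac12\|g''\|_\infty\le 2D^0_j+\tfrac12\|g'\|_\infty ,$$
so that $|g'(0)|\le4D_j^0$. Since every sign vector occurs on a light cell of the class $j$, we may choose the signs according to $\zeta$. We obtain
$$\sum_\tau c_{j-\tau}\,|\partial_\tau F(\zeta)|\le4D^0_j\qquad\text{for all }\zeta\text{ and }j.\tag{5}$$

Let $\langle\cdot\rangle$ denote the average over $\zeta\in[0,P]^Q$. We have $U^\alpha_\tau=2\langle F\cos(2\pi\zeta_\tau/P)\rangle$, and an integration by parts gives $|U^\alpha_\tau|\le(P/\pi)\langle|\partial_\tau F|\rangle$. It follows from (5) that
$$\sum_\tau c_{j-\tau}|U^\alpha_\tau|\le2PD^0_j\qquad\text{for all }j .$$

These constraints are preserved when we average over $\alpha$ with the indicator of the good labellings. The contribution of these labellings to $U$ thus has squared Euclidean norm at most $4P^2\Phi_c(D^0)$. For any labelling we have $|U^\alpha_\tau|\le\|d\|_1$, because $\varphi^\alpha_\tau$ has mean zero. The remaining contribution therefore has squared norm at most $Q\eta^2\|d\|_1^2$. $\square$

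**Proof of Theorem 3.1.** With $P$ fixed as above, we choose $R$, then a block length $\ell$, then a small probability $p$. Since $\eta$ decays exponentially in $R$, we can take $R$ so large that
$$L\ge Q,\qquad\beta Q^3L^2\eta^2\le\epsilon/2.\tag{6}$$

*The markers.* For a sufficiently large $\ell\ge2QL$ there are words $W_\alpha\in\{0,1\}^\ell$, one for each labelling, with the following property.

(M) *If $(t,\alpha)\ne(t',\alpha')$ and $|t-t'|\le\ell/2$, then $W_\alpha$ written from position $t$ and $W_{\alpha'}$ written from position $t'$ disagree at more than $2P$ common positions in $Q\mathbf Z$.*

Indeed, choose all the bits independently and uniformly. For a given pair, the disagreements at the common positions are independent events of probability $1/2$. This also holds when $\alpha=\alpha'$, since the compared pairs of bits then form a forest. At least $\ell/(2Q)-1$ common positions lie in $Q\mathbf Z$, so the pair violates (M) with probability exponentially small in $\ell$. Up to translation by $Q\mathbf Z$ there are only $\mathcal O(\ell)$ pairs.

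*The process.* Put
$$m=\Big\lfloor\frac{\beta Q}{4P^2p^2}\Big\rfloor,\qquad\rho(p)=\max\Big\{\sqrt p,\ \frac4{\log(1/p)}\Big\}.$$
We take $p\in(0,1)$ so small that
$$p\ell\le\epsilon,\qquad\ell^2\rho(p)\le\frac\epsilon2,\qquad mQ\ge\ell,\qquad p\ell\,(P+4L\|c\|_1)\le\frac P{600}.\tag{7}$$
Let $(\gamma_s)_{s\in\mathbf Z}$ be independent standard Gaussian variables, and set
$$G_s=\frac1{\sqrt m}\sum_{k=0}^{m-1}\gamma_{s+kQ},\qquad\theta_{t,\tau}=\sin G_{t+\tau}\quad(0\le\tau<Q).$$
Given $\gamma$, choose independent variables $(\xi_t)_{t\in\mathbf Z}$ as follows. With probability $1-p$ we set $\xi_t=\emptyset$. Otherwise $\xi_t=(\alpha,y)$, where $\alpha$ is uniform and, given $\alpha$, the state $y$ has density
$$1+\frac1Q\sum_\tau\theta_{t,\tau}\,\varphi^\alpha_\tau(y)$$
with respect to the uniform law. The pair $(\gamma,\xi)$ is independent of $X$.

If $\xi_t=(\alpha,y)$, we place a *block* on $[t,t+\ell)$. Its marker bits form the word $W_\alpha$, and its data bits form the word $w(y)$ followed by zeros. If no block covers the position $i$, we put $X_i'=X_i$. Otherwise $X'_i$ is the symbol of the covering block with the largest $t$. Sampling the $\xi_t$ from auxiliary i.i.d. uniform variables exhibits $X'$ as a finite range coding, and $\mathbf P(X'_0\ne X_0)\le p\ell\le\epsilon$.

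We will use the following formula in both parts of the proof. For an observable $K$, let $H(\theta)$ be the expectation of $K(X')$ when the $\theta_{t,\tau}$ are treated as free parameters in $[-1,1]$. This is a polynomial in finitely many of them, and
$$\frac{\partial H}{\partial\theta_{t,\tau}}=\frac pQ\,U_{t,\tau},\qquad U_{t,\tau}=\mathbf E\big(f_{t,\alpha}(w(y))\,\varphi^\alpha_\tau(y)\big).\tag{8}$$
Here $\alpha$ and $y$ are uniform. The number $f_{t,\alpha}(w)$ is the expectation of $K(X')$ when a block with marker $W_\alpha$ and data word $w\in\{0,1\}^{QL}$ is imposed at $t$. Its Lipschitz constant in $w_i$ is at most $\mathrm{Lip}_{t+i}(K)$. Finally we write $h(\gamma)=H(\theta(\gamma))=\mathbf E(K(X')\mid\gamma)$.

*Proof of (a).* Let $\mathrm{Lip}(K)\le d$. We integrate successively over $X$, $\xi$ and $\gamma$. At each step we obtain a nonrandom bound for the logarithm of the centered conditional exponential moment, so the three bounds add.

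Given $(\gamma,\xi)$, the variable $K(X')$ is an observable of $X$ with Lipschitz constants at most $d$. The first bound is $B(d)$.

Next fix $\gamma$, and reveal one at a time the finitely many $\xi_t$ on which $\mathbf E(K(X')\mid\xi)$ depends. Changing $\xi_t$ affects only the positions in $[t,t+\ell)$. The corresponding martingale increment therefore has the form $V-\mathbf EV$, where $V=0$ if $\xi_t=\emptyset$, and $|V|\le b_t$ with $b_t=\sum_{i=t}^{t+\ell-1}d_i$. Hence
$$\log\mathbf E\,e^{V-\mathbf EV}\le\min\big\{p(e^{b_t}-1-b_t),\ 2b_t\big\}\le\rho(p)\,b_t^2 .$$
The last inequality follows by comparing $b_t$ with $\frac12\log(1/p)$; it is a crude form of an estimate of Kearns and Saul [10]. Since $\sum_tb_t^2\le\ell^2\|d\|_2^2$, the second bound is $\epsilon\|d\|_2^2/2$.

For the last step we use Gaussian concentration in the form $\log\mathbf E\,e^{h-\mathbf Eh}\le\frac12\sup\|\nabla h\|_2^2$, see [2, Theorem 5.5]. The map $\gamma\mapsto G$ has norm at most $\sqrt m$ on $\ell^2$. By (8) and the Schwarz inequality,
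$$\|\nabla h\|_2^2\le m\sum_s\Big(\frac pQ\sum_\tau U_{s-\tau,\tau}\Big)^2\le\frac{mp^2}Q\sum_{t,\tau}U_{t,\tau}^2 .$$
Applying Lemma 3.2 for each $t$, we get
$$\frac12\|\nabla h\|_2^2\le\frac{4mp^2P^2}{Q}\sum_t\Phi_c(D^t)+mp^2\eta^2(QL)^2\|d\|_2^2 .$$
By the choice of $m$ and by (6), this is at most $\beta\sum_t\Phi_c(D^t)+\epsilon\|d\|_2^2/2$. This proves (a).

*Proof of (b).* For $t\in\mathbf Z$, let $\tau(t)\in\{0,\dots,Q-1\}$ be such that $t+\tau(t)\in Q\mathbf Z$. For every cell we have $|v^{j,i}_{\tau(t)}|\le c_{t+j}$; when $i=0$ this uses $c_0\ge1$. Since the encoding of the cycle is isometric, the function
$$w(y)\longmapsto\frac P{2\pi}\,\varphi^\alpha_{\tau(t)}(y)$$
is $1$-Lipschitz for the pseudo-distance $\sum_ic_{t+i}\mathbf 1_{\{w_i\ne w_i'\}}$. Extend it to a $1$-Lipschitz function $g_{t,\alpha}$ on $\{0,1\}^{QL}$ with $|g_{t,\alpha}|\le P$. We write $g_{t,\alpha}(x)$ for its value at the data bits of $x_t,\dots,x_{t+QL-1}$.

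Let $\Delta_{t,\alpha}(x)$ be the number of positions in $[t,t+\ell)\cap Q\mathbf Z$ at which the marker bits of $x$ disagree with $W_\alpha$ written from $t$. Define
$$K_0(x)=\sum_{t=0}^{mQ-1}\sum_\alpha\Big(1-\frac{\Delta_{t,\alpha}(x)}P\Big)_+\,g_{t,\alpha}(x).$$
This is a function of $x_0,\dots,x_{N-1}$, with $N=2mQ$.

Suppose that $x_i$ is changed. The term $(t,\alpha)$ can change only if $i-\ell<t\le i$ and $\Delta_{t,\alpha}(x)\le P$. By (M), at most two terms satisfy these conditions. Each changes by at most $\mathbf 1_{\{i\in Q\mathbf Z\}}+c_i\le2c_i$. Therefore
$$\mathrm{Lip}_i(K_0)\le4c_i .$$

We now evaluate (8) for $K_0$. Impose a block $(\alpha,y)$ at $t$. With probability at least $1-p\ell$ no block starts in $(t,t+\ell)$, and the imposed block is then intact. On this event the terms $(t',\alpha')\ne(t,\alpha)$ with $|t'-t|\le\ell/2$ vanish by (M). The terms with $|t'-t|>\ell/2\ge QL$ do not depend on $y$. Thus $K_0(X')$ equals
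$$\mathbf 1_{\{0\le t<mQ\}}\frac P{2\pi}\varphi^\alpha_{\tau(t)}(y)$$
plus a quantity independent of $y$. On the complementary event, the oscillation of $K_0(X')$ in $y$ is at most $4L\|c\|_1$. By (7) we get, uniformly in $\theta$,
$$\Big|U_{t,\tau(t)}-\frac P{4\pi}\mathbf 1_{\{0\le t<mQ\}}\Big|\le\frac P{600}.\tag{9}$$
Moreover $U_{t,\tau(t)}=0$ unless $-\ell<t<N$, which leaves at most $3mQ$ values of $t$.

Let $Z=\sum_{k=0}^{2m-1}\gamma_{kQ}$. The covariance of $G_s$ and $Z$ belongs to $[0,\sqrt m]$. It vanishes if $s\notin Q\mathbf Z$, and equals $\sqrt m$ if $s\in Q\mathbf Z\cap[0,mQ]$. Gaussian integration by parts, together with (8), (9) and $\mathbf E\cos G_s=e^{-1/2}$, gives
$$\begin{aligned}\mathbf E\big(K_0(X')Z\big)&=\frac pQ\sum_t\mathbf{Cov}\big(G_{t+\tau(t)},Z\big)\,\mathbf E\big(U_{t,\tau(t)}\cos G_{t+\tau(t)}\big)\\&\ge p\,m^{3/2}P\Big(\frac{e^{-1/2}}{4\pi}-\frac1{200}\Big)\ge\frac{p\,m^{3/2}P}{25}.\end{aligned}$$
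We have $\mathbf{Var}(Z)=2m$ and $mp^2P^2\ge\beta Q/8$. The Schwarz inequality yields
$$\mathbf{Var}\big(K_0(X')\big)\ge\frac{p^2m^2P^2}{1250}\ge\frac{\beta N}{2\cdot10^4}.$$
The observable $K=K_0/4$ has the required properties. $\square$

## 4 Examples and applications

Theorem 3.1 can be iterated. Let $\delta>0$, and let $c^{(k)}$ and $\beta_k$, $k\ge1$, be profiles and numbers as in that theorem. Start from a uniform i.i.d. process $X^{(0)}$ on $S$. Obtain $X^{(k)}$, $N_k$ and $K_k$ by applying the theorem to $X^{(k-1)}$ with parameters $c^{(k)}$, $\beta_k$ and $\epsilon_k\le2^{-k-1}\delta$.

For $l<k$, the observable $K_l$ is bounded, and step $k$ modifies its variables with probability at most $N_l\epsilon_k$. We can therefore choose $\epsilon_k$ so small that this step changes the variance of each such $K_l$ by at most $2^{-k-1}10^{-6}\beta_lN_l$.

By the Borel–Cantelli lemma, each coordinate is almost surely modified only finitely many times. The limit process $X$ is a factor of an i.i.d. sequence, hence stationary and mixing. Exponential moments and variances of observables pass to the limit. Thus $X$ has the exponential bound
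$$\Big(\frac18+\frac\delta2\Big)\|d\|_2^2+\sum_k\beta_k\sum_t\Phi_{c^{(k)}}(D^{t,k}),\tag{10}$$
where $D^{t,k}$ denotes the averages (4) at step $k$, and
$$\mathbf{Var}\big(K_k(X)\big)\ge\tfrac12\,10^{-6}\beta_kN_k\qquad\text{for all }k.\tag{11}$$

We can now prove the main result.

**Theorem 4.1.** *Let $2<q\le\infty$ and $\delta>0$. There is a stationary mixing process with values in $S$ such that, for every observable $K$,*
$$\log\mathbf E\big(e^{\mathcal K-\mathbf E(\mathcal K)}\big)\le\Big(\frac18+\delta\Big)M_q\big(\mathrm{Lip}(K)\big).\tag{12}$$
*In particular it satisfies the exponential inequality of order $q$. It does not satisfy the variance inequality of any order $q'\in[2,q)$. In particular the Devroye inequality fails.*

**Proof.** The averages (4) satisfy $\sum_t\|D^t\|_1=Q\|d\|_1$ and $\|D^t\|_\infty\le\|d\|_\infty$. For finite $q$, Jensen's inequality gives $\sum_t\|D^t\|_q^q\le Q\|d\|_q^q$. By Lemma 2.2 and the concatenation property of $M_q$,
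$$\sum_t\Phi_c(D^t)\le\frac{Q\,M_q(d)}{M_q(c)}.$$
We therefore take $\beta_k=2^{-k-1}\delta\,M_q(c^{(k)})/Q_k$, where $Q_k$ is the period of $c^{(k)}$. Then (12) follows from (10) and (3), whatever the profiles are.

Choose numbers $q_k\in[2,q)$ increasing to $q$. For a large integer $b$, let $c^{(k)}$ have period $Q_k=\lceil b^{q_k}\rceil$, with $c^{(k)}_0=b$ and all other entries equal to $1$. The ratio $M_q(c^{(k)})/Q_k$ is at least $(b^q/Q_k)^{1/(q-1)}$ if $q$ is finite, and at least $b$ if $q=\infty$. In both cases it tends to infinity with $b$. We choose $b$, depending on $k$, so that $\beta_k\ge k$.

The mean of $(c^{(k)}_j)^{q_k}$ over a period is at most $2$. Hence for $2\le q'\le q_k$,
$$N_k^{1-2/q'}\,\|\mathrm{Lip}(K_k)\|_{q'}^2\le2N_k .$$
On the other hand, (11) gives $\mathbf{Var}(K_k(X))\ge\frac12 10^{-6}kN_k$. Letting $k\to\infty$ concludes the proof. $\square$

The case $q=\infty$ is (1). By Theorem 2.1 of [7], this process has no coupling for which the moment of the coupling time appearing there is finite. It nevertheless satisfies Marton's transportation inequality on every finite set.

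The same separation holds for translation invariant measures on $S^{\mathbf Z^\nu}$ for every $\nu\ge1$, which is the setting of [5]. It suffices to place independent copies of the process on the lines parallel to the first axis. Integrating over one line at a time, and using the concatenation property of $M_q$, gives (12) again. The observables $K_k$ on a single line keep their variances.

We next show that Theorem 2.1 is optimal for every profile, even if the exponential inequality is assumed on intervals. For this we need the estimate
$$\sum_t\Phi_c(D^t)\le\Phi_c\sum_t\|D^t\|_\infty^2\le8n\,\Phi_c\,\|d\|_\infty^2,\tag{13}$$
valid when $L\ge Q$ and $d$ is supported in an interval of length $n$.

To check the second inequality, note that $D^t\ne0$ for at most $n+QL$ values of $t$. This is enough if $n\ge QL$. If $n<QL$, we have $\|D^t\|_\infty\le\|d\|_\infty(n+Q)/(QL)$, and $2(n+Q)^2/(QL)\le4n+4\le8n$.

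**Theorem 4.2.** *Let $c$ be any profile of period $Q$. There are a stationary finitely dependent process on $S$ satisfying the exponential inequality on intervals with constant $1$, an integer $N\ge Q$, and an observable $K$ of $N$ consecutive variables with $\mathrm{Lip}_j(K)\le c_j$ for all $j$, such that*
$$\mathbf{Var}(\mathcal K)\ge10^{-8}\,\frac N{\Phi_c}.$$

By Theorem 2.1, the variance is at most $4N/\Phi_c$ under the same conditions.

**Proof.** By translation we may assume $c_0>0$. Choose $\lambda>0$ and an integer profile $c'$ with $c/2\le\lambda c'\le c$. Then $\Phi_{c'}/\lambda^2=\Phi_{\lambda c'}\le4\Phi_c$. Apply Theorem 3.1 to a uniform i.i.d. process, with the profile $c'$, $\epsilon=1/4$ and $\beta=1/(16\Phi_{c'})$. By (13), the exponential inequality on intervals holds with constant $1/8+1/4+1/2\le1$. After multiplication by $\lambda$, the observable of part (b) has Lipschitz constants at most $c$ and variance at least $10^{-6}N/(64\Phi_c)$. $\square$

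Our last example shows that intervals and arbitrary finite sets also lead to different notions. In particular, the logarithm in Corollary 2.3 cannot be replaced by a constant.

**Theorem 4.3.** *There is a stationary mixing process with values in $S$ which satisfies the exponential inequality on intervals, but not the variance inequality of order $\infty$.*

**Proof.** Fix $r\ge2$. For large $Q$ there is a set $T\subset\mathbf Z/Q\mathbf Z$ with $Q/(2r)\le|T|\le2Q/r$ such that any $r$ translates of $T$ have a common point. To see this, include each element independently with probability $1/r$. Given distinct $\tau_1,\dots,\tau_r$, one can select at least $Q/r^2$ values of $j$ for which the sets $\{j-\tau_1,\dots,j-\tau_r\}$ are disjoint. The intersection property therefore fails with probability at most $Q^r(1-r^{-r})^{Q/r^2}$, which tends to zero. The condition on $|T|$ also holds with probability tending to one. After a translation, $0\in T$.

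Let $c=\mathbf 1_T$, and let $u$ satisfy the constraints defining $\Phi_c$. By the intersection property, the $r$ largest entries of $u$ have sum at most $1$. The other entries are then at most $1/r$, and their sum is at most $Q/|T|\le2r$. Hence $\Phi_c\le3$.

We iterate with these profiles, taking $r=4^k$ and $\beta_k=2^{-k}$ at step $k$. By (10) and (13), the limit satisfies the exponential inequality on intervals. The observable $K_k$ has Lipschitz constants at most $1$ and depends on a set $\Lambda_k$ of at most $2\cdot4^{-k}N_k$ coordinates. By (11), $\mathbf{Var}(K_k(X))/|\Lambda_k|$ tends to infinity. $\square$

The observables constructed above involve very many variables. We have not determined how fast the best constant in the Devroye inequality for $n$ consecutive variables can grow with $n$, for a stationary process satisfying (1).
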